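# The Price of Localization in Spatial Conformal Prediction Is a Sphere-Packing Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial conformal methods often calibrate on the residuals of the $k$ nearest neighbors of the test location. This breaks exchangeability, and existing guarantees replace it by mixing or smoothness of the field. We ask how much coverage survives when the locations are random and nothing is assumed about the field. With equal weights, miscoverage is asymptotically at most $\kappa_d\alpha$ in every region, where $\kappa_d$ is $2^d$ times the optimal sphere-packing density of $\mathbb R^d$. In the plane, $\kappa_2=2\pi/\sqrt3$. The bound has an explicit finite-sample form, and the constant is sharp as $\alpha\to0$ for every sampling density. Choosing the shortest interval doubles the constant. Distance weights can lower the worst-case miscoverage to $2\alpha$ and no further. For $d\ge2$ they reach this value if and only if the weight function is positive definite.

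## 1 Introduction

Prediction errors in spatial data vary from place to place, so it is natural to judge the uncertainty at a new location from the errors observed near it. Conformal prediction (Vovk et al., 2005) turns observed errors into prediction intervals. When locations are sampled independently, the global method is valid for every field, however dependent (Mao et al., 2024). Its guarantee is an average over the map, and a given region may receive no coverage.

Localized Spatial Conformal Prediction (LSCP; Jiang and Xie, 2024) takes weighted quantiles of the $k$ nearest residuals and divides the error budget between the two tails so as to minimize length. Its authors note that localization destroys the exchangeability supplied by random locations, and they analyze it under stationarity and mixing. This leaves a question open: *what do random locations alone guarantee after localization?*

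We show that they guarantee coverage up to a constant factor in the error rate, and we identify the constant. A test point is missed when few of its neighbors have larger residuals. The worst field therefore concentrates large residuals in small hot spots, each just outside the neighborhoods of the others. Arranging as many hot spots as possible is the sphere-packing problem. Our contributions are as follows.

- *Coverage for arbitrary fields.* Equal weights have miscoverage at most $\kappa_d\alpha+o(1)$, conditionally on any fixed region. For uniform designs the bound is explicit for all $n$, $k$ and $\alpha$.
- *Sharp constants.* The factor $\kappa_d$ cannot be improved. For the shortest interval the sharp factor is $2\kappa_d$, about $7.26$ in the plane.
- *Optimal weights.* For $d\ge2$, distance weights attain the best possible worst case, $2\alpha$, exactly when they are positive definite, as covariance functions are. We also give a sharp lower bound that applies to learned weights.

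### 1.1 Literature

*Conformal prediction for spatial data.* Mao et al. (2024) prove asymptotic validity of nearest-neighbor calibration for fields built from an $L_2$-continuous process and locally i.i.d. noise. Jiang and Xie (2024) assume a mixing rate. Sen and Saha (2026) whiten residuals with a working covariance. The closest bound without assumptions on the field is Theorem 3 of Luo (2026), which specializes Barber et al. (2023). It adds to $\alpha$ the total variation distance between local and global weights. For $k$ equal weights this distance is $1-(k+1)/(n+1)$, so the bound becomes vacuous when $k=o(n)$.

*Localized conformal prediction.* Guan (2023) shows that uncorrected local quantiles can undercover arbitrarily badly, using an atomic design in growing dimension, and restores marginal validity with a data-dependent level. Hore and Barber (2025) instead randomize the center of the kernel, and also obtain approximate regional guarantees. Min et al. (2026) and Conrad et al. (2026) give conditional coverage rates under smoothness. We study the uncorrected rule, for which we know of no earlier constant-factor guarantee.

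*Sources of the techniques.* Lemma 4.3 is a version for measures of the greedy argument for degenerate graphs (Szekeres and Wilf, 1968). Lemma 4.4 combines the pair counting behind the jackknife+ (Barber et al., 2021) with Fourier positivity, as used in packing bounds (Cohn and Elkies, 2003). A factor two also arises when p-values are averaged (Vovk and Wang, 2020). Dimension-dependent geometric constants for nearest neighbors go back to Stone (1977).

## 2 Problem setup

We observe a field $(X(s),Y(s))$ at calibration locations $s_1,\dots,s_n\in\mathbb R^d$ and predict $Y(s_{n+1})$. A model $\hat f$ is fitted on separate training data, and the residuals are
$$e_i=Y(s_i)-\hat f(X(s_i)).$$
A prediction set for $e_{n+1}$ gives one for $Y(s_{n+1})$ by translation. We write "miss" for the event that the set does not contain $e_{n+1}$.

The nominal error level is $\alpha\in(0,1)$. The *marginal miscoverage* is $\mathbb P(\text{miss})$, and the *miscoverage in a region* $A$ is $\mathbb P(\text{miss}\mid s_{n+1}\in A)$.

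Throughout, $B(s,r)$ is the open Euclidean ball, $|A|$ is Lebesgue measure, and $v_d=|B(0,1)|$.

## 3 Method

### 3.1 Background: Conformal prediction

Split conformal prediction rejects a candidate residual $e$ when $(1+\#\{i\le n:e_i\ge e\})/(n+1)\le\alpha$. Exchangeability bounds its marginal miscoverage by $\alpha$. Local methods restrict this count to a neighborhood.

### 3.2 Three localized rules

Fix $1\le k<n$. Let $N$ index the $k$ calibration locations nearest to $s_{n+1}$, and let $R$ be the distance to the $(k+1)$-th nearest. Write $e_{(1)}\le\dots\le e_{(k)}$ for the residuals indexed by $N$, put $e_{(k+1)}=\infty$, and let $m=\lfloor\alpha(k+1)\rfloor$.

**Weighted rule.** A *profile* is a nonincreasing function $w:[0,\infty)\to[0,1]$ with $w(0)=1$, $w=0$ on $[1,\infty)$, and $c_w=\int w(|x|)\,dx>0$. With $w_i=w(|s_i-s_{n+1}|/R)$, the prediction set is $\{e:\hat p(e)>\alpha\}$, where
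$$\hat p(e)=\frac{1+\sum_{i\in N}w_i\mathbf 1\{e_i\ge e\}}{1+\sum_{i\in N}w_i}.$$

**Equal-weight rule.** This is the case $w=\mathbf 1_{[0,1)}$. It misses exactly when $e_{n+1}>e_{(k+1-m)}$.

**Shortest-interval rule.** This rule reports a shortest interval among
$$[e_{(j)},\,e_{(k+1-m+j)}],\qquad 1\le j\le m-1,$$
with ties broken arbitrarily. If $m\le1$, it reports $\mathbb R$.

The first two rules use only ranks, so our results for them apply equally to absolute residuals or other pretrained scores.

### 3.3 Comparison with related methods

The equal-weight and weighted rules are split-sample forms of the local and smoothed local methods of Mao et al. (2024), with bandwidth proportional to the neighborhood radius. The shortest-interval rule is the LSCP interval with equal weights, up to the rounding of ranks. The index $j$ plays the role of the tail parameter $\beta^*$ in LSCP.

The table shows the sharp factor by which worst-case miscoverage can exceed $\alpha$.

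| Rule | Factor | $d=1$ | $d=2$ | $d=3$ | $d=8$ |
|---|---|---|---|---|---|
| Equal weights | $\kappa_d$ | 2 | 3.63 | 5.92 | 64.9 |
| Shortest interval | $2\kappa_d$ | 4 | 7.26 | 11.85 | 129.9 |
| Positive definite weights | $2$ | 2 | 2 | 2 | 2 |

## 4 Theoretical results

### 4.1 Setting

Let $\mu$ be the law of the locations. Let $\mathcal P(\mu)$ be the set of all laws $P(ds,de)=\mu(ds)P_s(de)$ on $\mathbb R^d\times\mathbb R$. For pairs $(s_i,e_i)$ drawn i.i.d. from $P$, define the worst-case miscoverage of the weighted rule by
$$M_n^w(\alpha)=\sup_{P\in\mathcal P(\mu)}\mathbb P(\text{miss}).$$
Define $M_n^{\rm eq}$ and $M_n^{\rm sh}$ in the same way for the other two rules. The supremum is taken at each $n$, so it includes fields that vary on the scale of a neighborhood.

Put $K(x)=w(|x|)/c_w$ and $K_r(x)=r^{-d}K(x/r)$. We call $w$ *positive definite* if
$$\hat K(\xi)=\int K(x)\cos(\xi\cdot x)\,dx\ge0\quad\text{for all }\xi\in\mathbb R^d.$$

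### 4.2 Preliminary

*Sphere packing.* Let $\Delta_d$ be the supremal density of a packing of congruent balls in $\mathbb R^d$, and set
$$\kappa_d=2^d\Delta_d .$$
Classically, $\kappa_1=2$ and $\kappa_2=2\pi/\sqrt3$. Also $\kappa_3=4\sqrt2\,\pi/3$ (Hales, 2005), $\kappa_8=2\pi^4/3$ (Viazovska, 2017), and $\kappa_d\ge cd^2$ for an absolute constant $c>0$ (Klartag, 2025).

*Packing numbers.* Let $\operatorname{pack}(A,r)$ be the largest number of points of $A$ with mutual distances at least $r$. We use three standard facts:
$$v_dr^d\operatorname{pack}(A,r)\le\kappa_d(\ell+r)^d\quad\text{for a cube $A$ of side }\ell,\tag{1}$$
$$\limsup_{r\to0}v_dr^d\operatorname{pack}(A,r)\le\kappa_d|A|\quad\text{for compact }A,\tag{2}$$
$$\lim_{L\to\infty}v_dL^{-d}\operatorname{pack}([0,L]^d,1)=\kappa_d.\tag{3}$$
For (1), the balls of radius $r/2$ around the points lie in a cube of side $\ell+r$, which tiles space. For (2), cover $A$ by finitely many cubes of total volume close to $|A|$. Equation (3) follows from (1) and the fact that periodic packings approach the density $\Delta_d$ (Cohn and Elkies, 2003).

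### 4.3 Assumptions

**Assumption 4.1 (Random design).** The pairs $(s_i,e_i)$, $i\le n+1$, are i.i.d. from some $P\in\mathcal P(\mu)$, and $\mu$ has a Lebesgue density $g$.

This assumption is in force throughout, and it does not restrict spatial dependence. If the locations are drawn independently of a measurable field and of the training data, the pairs are i.i.d. conditionally on both. Independent measurement noise with a location-dependent law is also allowed. Our upper bounds are uniform in $P$, so they can be averaged over the field.

**Assumption 4.2 (Neighborhood size).** As $n\to\infty$ with $\mu$ fixed, $k\to\infty$ and $k/n\to0$.

### 4.4 Coverage guarantee

The first lemma bounds the mass of the points that are extreme within their own ball.

**Lemma 4.3 (Packing inequality).** Let $Q$ be a Borel measure on $\mathbb R^d\times\mathbb R$ with locally finite first marginal. For bounded Borel $A$, $r>0$ and $t\ge0$,
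$$Q\big\{(s,e):s\in A,\ Q\big(B(s,r)\times[e,\infty)\big)\le t\big\}\le t\operatorname{pack}(A,r).$$

For positive definite weights, the packing number drops out.

**Lemma 4.4 (Positive definite weights).** Let $Q$ have Lebesgue measure as its first marginal, and put
$$q_r(s,e)=\int K_r(s'-s)\mathbf 1\{e'\ge e\}\,Q(ds',de').$$
If $w$ is positive definite, then for bounded Borel $A$, $r>0$ and $t\ge0$,
$$Q\{(s,e):s\in A,\ q_r(s,e)\le t\}\le2t\,|A+B(0,r)|.$$

These lemmas give the following guarantees.

**Theorem 4.5 (Finite-sample guarantee).** Suppose $g\le\Lambda$, and put $\rho=\big(\frac{k+1}{(n+1)\Lambda v_d}\big)^{1/d}$. For all $n,k,\alpha$ and every cube $A$ of side $\ell$, the equal-weight rule satisfies
$$\mathbb P(\text{miss},\ s_{n+1}\in A)\le\kappa_d\,\alpha\,\Lambda(\ell+\rho)^d.$$
In particular, if $\mu$ is uniform with density $\Lambda$ on a set containing $A$, then
$$\mathbb P(\text{miss}\mid s_{n+1}\in A)\le\kappa_d\,\alpha\,(1+\rho/\ell)^d.$$
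The shortest-interval rule satisfies the same bounds with $2\kappa_d$ in place of $\kappa_d$.

For a uniform design, $\rho$ is the typical neighborhood radius. The correction is therefore small for any cube much wider than a neighborhood.

**Theorem 4.6 (Arbitrary sampling density).** Under Assumption 4.2, for every Borel set $A$ with $\mu(A)>0$,
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P(\mu)}\mathbb P(\text{miss}\mid s_{n+1}\in A)\le C\alpha.$$
Here $C=\kappa_d$ for equal weights, $C=2\kappa_d$ for the shortest interval, and $C=2$ for positive definite weights. The first two cases need only $k/n\to0$.

No regularity of $g$ is required. Our main results show that all three constants are exact, for every $g$.

**Theorem 4.7 (Sharp constants).** Under Assumption 4.2,
$$\lim_{\alpha\to0}\liminf_{n\to\infty}\frac{M_n^{\rm eq}(\alpha)}{\alpha}=\kappa_d,\qquad
\lim_{\alpha\to0}\liminf_{n\to\infty}\frac{M_n^{\rm sh}(\alpha)}{\alpha}=2\kappa_d.$$
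The same holds with $\limsup$ in place of $\liminf$.

**Theorem 4.8 (Optimal weights).** Under Assumption 4.2, every profile satisfies
$$\liminf_{n\to\infty}M_n^w(\alpha)\ge\min(2\alpha,1).$$
Now fix $\alpha<1/2$.

1. If $w$ is positive definite, then $M_n^w(\alpha)\to2\alpha$.
2. If $d\ge2$ and $w$ is not positive definite, then $\liminf_nM_n^w(\alpha)>2\alpha$.

The profile $(1-t)_+^\nu$ is positive definite for $\nu\ge(d+1)/2$ (Askey, 1973), so $(1-t)_+^2$ is optimal for $d\le3$. A Gaussian profile cut off at the edge of the neighborhood is not positive definite. Indeed, a kernel that is continuous at zero and has $\hat K\ge0$ agrees almost everywhere with a continuous function. The condition $d\ge2$ is needed, because $\kappa_1=2$ makes equal weights optimal on the line.

Any interval between two weighted quantiles of the neighboring residuals lies in $[e_{(1)},e_{(k)}]$, however the weights are learned. The next lower bound therefore covers the LSCP quantile formula with forest weights on the $k$ neighbors.

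**Theorem 4.9 (Learned weights).** Let $\mu$ be uniform on $[0,1]^d$. Under Assumption 4.2, every rule whose prediction set lies in $[e_{(1)},e_{(k)}]$ has worst-case miscoverage at least $(2\kappa_d-o(1))/k$. The interval $[e_{(1)},e_{(k)}]$ itself has worst-case miscoverage $(2\kappa_d+o(1))/k$.

For exchangeable residuals without ties, the corresponding value is $2/(k+1)$. Finally, Theorems 4.6–4.8 say how to repair each rule.

**Corollary 4.10 (Corrected levels).** Under Assumption 4.2, run a rule of Theorem 4.6 at level $\alpha/C$. Its coverage in each fixed region of positive probability is at least $1-\alpha-o(1)$, uniformly over fields. No smaller constant divisor achieves this for all $\alpha$, even marginally.

## 5 Examples

The following examples are exact calculations.

### 5.1 Customary levels in the plane

Take vertical strips of width $a<\pi\alpha$, separated by gaps of width $1$, in units of the neighborhood radius. Let the residual be $x_2\bmod L$ on the strips and $-1$ elsewhere. A unit disk centered in a strip meets no other strip. When $x_2\bmod L\in[1,L-1]$, the part of the disk whose residual is at least that of the center has area at most $a$. Lemma A.3, with $L\to\infty$ and $a\uparrow\pi\alpha$, gives
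$$\liminf_nM_n^{\rm eq}(\alpha)\ge\frac{\pi\alpha}{1+\pi\alpha}.$$
Together with Theorems 4.6 and 4.8, this locates the asymptotic worst-case miscoverage.

| $\alpha$ | Equal weights | Weights $(1-t)_+^2$ |
|---|---|---|
| 0.10 | between 0.239 and 0.363 | 0.200 |
| 0.05 | between 0.135 and 0.182 | 0.100 |
| 0.01 | between 0.030 and 0.037 | 0.020 |

### 5.2 Stationary fields with finite range

For the uniform design on a cube, stationarity does not improve Theorems 4.7 and 4.8. Their lower bounds come from periodic patterns. Tile space by cubes of side $T$ and shift the tiling uniformly at random. In each tile, place an independent uniform translate of the pattern and add an independent $\mathrm{Uniform}[0,1]$ constant.

The resulting field is stationary, has a Lipschitz marginal distribution function, and is independent beyond $\sqrt d\,T$ neighborhood radii. With probability at least $(1-4/T)^d-o(1)$, the test point and its neighbors share a tile. Ranks and interval lengths are then those of a translated pattern, so letting $T\to\infty$ recovers the lower bounds. These fields are strongly mixing, but their dependence within a neighborhood puts them outside the rate condition of Jiang and Xie (2024).

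### 5.3 The design must enter the finite-sample bound

Let $d=1$, $m\ge1$ and $e_i=s_i=\exp(\lambda U_i)$, where the $U_i$ are uniform on $[0,1]$. Fix $n$ and let $\lambda\to\infty$. With probability tending to one, consecutive ordered locations have ratio above $2$. A test point of rank above $k$ then exceeds all its neighbors and is missed by the equal-weight rule. The limiting miscoverage is at least $1-k/(n+1)$, so Theorem 4.6 cannot be uniform in $\mu$.

## 6 Conclusion

Random locations still control coverage after localization, in every region and for every field. The exact loss is a sphere-packing constant for equal weights, twice that constant for the shortest interval, and a factor of two for positive definite weights. Tapering the neighbors with a compactly supported covariance function thus removes the dependence on dimension.

Two questions remain. For equal weights in $d\ge2$ we determine the optimal constant, but only bracket the worst case at a fixed $\alpha$. For weights learned by a quantile regression forest we prove only a lower bound.

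## References

- Askey, R. (1973). Radial characteristic functions. MRC Technical Report 1262, University of Wisconsin.
- Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.* 49.
- Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2023). Conformal prediction beyond exchangeability. *Ann. Statist.* 51.
- Cohn, H., and Elkies, N. (2003). New upper bounds on sphere packings I. *Ann. of Math.* 157.
- Conrad, A., Isaev, R., Belomestny, D., Moulines, E., and Samsonov, S. (2026). Beyond marginal validity: finite-sample guarantees for localized conformal prediction. arXiv:2608.06206.
- Guan, L. (2023). Localized conformal prediction: a generalized inference framework for conformal prediction. *Biometrika* 110.
- Hales, T. C. (2005). A proof of the Kepler conjecture. *Ann. of Math.* 162.
- Hore, R., and Barber, R. F. (2025). Conformal prediction with local weights: randomization enables robust guarantees. *J. R. Stat. Soc. B* 87.
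- Jiang, H., and Xie, Y. (2024). Spatial conformal inference through localized quantile regression. arXiv:2412.01098.
- Klartag, B. (2025). Lattice packing of spheres in high dimensions using a stochastically evolving ellipsoid. arXiv:2504.05042.
- Luo, P. (2026). GeoUniCP: geographic conformal prediction whose validity follows the observation design. arXiv:2612.12519.
- Mao, H., Martin, R., and Reich, B. J. (2024). Valid model-free spatial prediction. *J. Amer. Statist. Assoc.* 119.
- Min, Y., Peng, L., and Zou, C. (2026). A unified theory of conditional coverage in conformal prediction with applications. arXiv:2605.11602.
- Sen, A. B., and Saha, A. (2026). Conformal prediction for spatially dependent data via sequential whitening. arXiv:2610.10168.
- Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.
- Szekeres, G., and Wilf, H. S. (1968). An inequality for the chromatic number of a graph. *J. Combin. Theory* 4.
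- Viazovska, M. (2017). The sphere packing problem in dimension 8. *Ann. of Math.* 185.
- Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World.* Springer.
- Vovk, V., and Wang, R. (2020). Combining p-values via averaging. *Biometrika* 107.

## Appendix A: Proofs

In probability statements, $(s,e)$ denotes the test pair $(s_{n+1},e_{n+1})$.

### A.1 Upper bounds

**Proof of Lemma 4.3.** By inner regularity, it suffices to bound $Q(T_1)$ for a compact subset $T_1$ of the set in question. While $T_i$ is nonempty, choose $(x_i,y_i)\in T_i$ with the smallest residual coordinate $y_i$, and set
$$T_{i+1}=T_i\setminus\big(B(x_i,r)\times\mathbb R\big).$$
This set is again compact. By minimality of $y_i$, the removed part lies in $B(x_i,r)\times[y_i,\infty)$, so it has mass at most $t$. The points $x_i$ lie in $A$ and have mutual distances at least $r$. Hence $T_1$ is exhausted in at most $\operatorname{pack}(A,r)$ steps. ∎

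**Proof of Lemma 4.4.** Let $T$ be the set in question, and let $\psi\le\mathbf 1_A$ be the density of the first marginal of $Q|_T$. By Plancherel's theorem, the form
$$\langle f_1,f_2\rangle=\iint K_r(x-y)f_1(x)f_2(y)\,dx\,dy$$
is positive semidefinite on $L^2$. Since $1\le\mathbf 1\{e'\ge e\}+\mathbf 1\{e\ge e'\}$ and $K_r$ is even,
$$\langle\psi,\psi\rangle\le2\int_Tq_r\,dQ\le2tQ(T).$$
Let $\chi$ be the indicator of $A+B(0,r)$. Then $\langle\psi,\chi\rangle=Q(T)$ and $\langle\chi,\chi\rangle\le|A+B(0,r)|$. The Cauchy–Schwarz inequality gives $Q(T)^2\le2tQ(T)\,|A+B(0,r)|$. ∎

We next describe the law of the neighbors. For $0<u<1$, let $r_u(s)=\min\{r:\mu(B(s,r))\ge u\}$. For $s$ in the support of $\mu$, let $\nu_{s,u}$ be the probability density proportional to $w(|\cdot-s|/r_u(s))\,g$. Define the local residual law
$$P_{s,u}=\int\nu_{s,u}(s')P_{s'}\,ds'.$$

**Lemma A.1 (Law of the neighbors).** The variable $U=\mu(B(s,R))$ has law $\mathrm{Beta}(k+1,n-k)$ and is independent of $(s,e)$. Almost surely, $R=r_U(s)$. Given $(s,e,R)$, the $k$ neighboring pairs, in random order, are i.i.d. from $P$ conditioned on $B(s,R)\times\mathbb R$.

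Under Assumption 4.2, $nU/k\to1$ in probability. Moreover, for $I=[e,\infty)$ or any fixed Borel set $I$,
$$\frac{1+\sum_{i\in N}w_i\mathbf 1\{e_i\in I\}}{1+\sum_{i\in N}w_i}-P_{s,U}(I)\to0\tag{4}$$
in probability, uniformly in $P\in\mathcal P(\mu)$.

*Proof.* Spheres are $\mu$-null. Hence, given $(s,e)$, the variables $\mu(B(s,|s_i-s|))$ are i.i.d. uniform, and $U$ is their $(k+1)$-th order statistic. All assertions before (4) are then standard properties of order statistics.

Given $(s,e,R)$, the averages $k^{-1}\sum w_i$ and $k^{-1}\sum w_i\mathbf 1\{e_i\in I\}$ have variances at most $1/k$. Their means are $\bar w$ and $\bar wP_{s,U}(I)$, where
$$\bar w=U^{-1}\int w(|s'-s|/R)\,g(s')\,ds'.$$
By Lebesgue differentiation, $\bar w\to c_w/v_d>0$ in probability, and the law of $\bar w$ does not depend on the kernel $P_s$. Chebyshev's inequality gives (4). ∎

**Proof of Theorem 4.5.** We may assume $m\ge1$. Let $V$ be the $m$-th smallest of $k$ new independent uniform variables, so that $\mathbb EV=m/(k+1)\le\alpha$. A miss means that at most $m-1$ neighbors have residual at least $e$. Since $\mathbb P(\mathrm{Bin}(k,p)\le m-1)=\mathbb P(V>p)$, Lemma A.1 gives
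$$\mathbb P(\text{miss},\,s\in A)=\mathbb P\Big(s\in A,\ P\big(B(s,R)\times[e,\infty)\big)<UV\Big).\tag{5}$$

Put $r=(U/(\Lambda v_d))^{1/d}$. Because $g\le\Lambda$, we have $r\le R$, so replacing $R$ by $r$ enlarges the event on the right. The pair $(s,e)$ is independent of $(U,V)$. Conditioning on $(U,V)$ and applying Lemma 4.3 and (1),
$$\mathbb P(\text{miss},\,s\in A)\le\mathbb E\big[UV\operatorname{pack}(A,r)\big]\le\kappa_d\,\alpha\,\Lambda\,\mathbb E(\ell+r)^d.$$
Since $\mathbb Er^d=\rho^d$, Minkowski's inequality gives $\mathbb E(\ell+r)^d\le(\ell+\rho)^d$.

If the shortest interval misses, then $e>e_{(k+1-m)}$ or $e<e_{(m)}$. These are misses of the equal-weight rule for the residuals and for their negatives. A union bound completes the proof. ∎

The next lemma reduces a general density to finitely many constant ones.

**Lemma A.2 (Flattening the design).** Let $A$ be Borel and $\eta>0$. There are finitely many disjoint compact sets $A_j\subset A$ and numbers $a_j>0$ such that $\mu(A\setminus\bigcup_jA_j)\le\eta$ and $a_j\le g\le(1+\eta)a_j$ on $A_j$. Moreover, with $\rho_j(u)=(u/(v_da_j))^{1/d}$, almost every $s\in A_j$ satisfies
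$$\limsup_{u\to0,\ u'/u\to1}\big\|\nu_{s,u'}-K_{\rho_j(u)}(\cdot-s)\big\|_1\le\eta,\qquad\lim_{u\to0}\int_{A_j}\nu_{s,u}=1.$$

*Proof.* Dilation is continuous in $L^1$. Choose $\sigma\in(0,\eta]$ such that $\|K_\theta-K\|_1\le\eta$ whenever $(1+\sigma)^{-1/d}\le\theta\le1$. By inner regularity, we can take the $A_j$ to be compact subsets of finitely many of the sets
$$A\cap\{a\le g<(1+\sigma)a\},\qquad a\in(1+\sigma)^{\mathbb Z},$$
with $a_j$ the corresponding value of $a$.

Almost every $s\in A_j$ is a Lebesgue point of $g$ and a density point of $A_j$. At such a point, $r_u(s)\to0$ and $u\sim g(s)v_dr_u(s)^d$ as $u\to0$. Since $K$ is bounded with compact support,
$$\|\nu_{s,u}-K_{r_u(s)}(\cdot-s)\|_1\to0\quad\text{and}\quad\int_{A_j}\nu_{s,u}\to1.$$
Finally, $r_{u'}(s)/\rho_j(u)\to(a_j/g(s))^{1/d}\in[(1+\sigma)^{-1/d},1]$. ∎

**Proof of Theorem 4.6.** Let $C=\kappa_d$ for equal weights and $C=2$ for positive definite weights. We claim that there is a bounded function $\zeta$, with $\zeta(u)\to0$ as $u\to0$, such that for all $P\in\mathcal P(\mu)$ and $t\in[0,1]$,
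$$P\{(s,e):s\in A,\ P_{s,u}[e,\infty)\le t\}\le Ct\mu(A)+\zeta(u).\tag{6}$$

Fix $\eta$, apply Lemma A.2, and put $Q(ds,de)=ds\,P_s(de)$. Discard the points $s\in A_j$ at which $\|\nu_{s,u}-K_{\rho_j(u)}(\cdot-s)\|_1>2\eta$. They have $\mu$-measure $o(1)$ as $u\to0$. At the remaining points of $A_j$, the inequality $P_{s,u}[e,\infty)\le t$ implies $q_{\rho_j(u)}(s,e)\le t+2\eta$. Lemma 4.3 with (2), or Lemma 4.4 with compactness of $A_j$, gives
$$Q\{s\in A_j,\ q_{\rho_j(u)}\le t+2\eta\}\le(t+2\eta)\big(C|A_j|+o(1)\big).$$
On $A_j\times\mathbb R$ we have $P\le(1+\eta)a_jQ$, and $a_j|A_j|\le\mu(A_j)$. The left side of (6) is therefore at most
$$\eta+(1+\eta)(t+2\eta)C\mu(A)+o(1),$$
uniformly in $P$ and $t$. Since $\eta$ is arbitrary, (6) follows.

For equal weights, the event on the right of (5) is $\{s\in A,\ P_{s,U}[e,\infty)<V\}$. By (6), its probability is at most $\kappa_d\alpha\mu(A)+\mathbb E\zeta(U)$, and $\mathbb E\zeta(U)\to0$ when $k/n\to0$. The union bound above handles the shortest interval.

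For positive definite weights and any $\eta\in(0,1-\alpha)$, (4) and (6) give
$$\mathbb P(\text{miss},\,s\in A)\le\mathbb P\big(s\in A,\ P_{s,U}[e,\infty)\le\alpha+\eta\big)+o(1)\le2(\alpha+\eta)\mu(A)+o(1).$$
Let $\eta\to0$. ∎

### A.2 Lower bounds

A *pattern* is a measurable family $(Q_x)_{x\in\mathbb R^d}$ of residual laws that is periodic with respect to a box. Let $\bar Q$ be the law of $(x,e)$ when $x$ is uniform on the box and $e\sim Q_x$. Put
$$F_x=\int K(y-x)\,Q_y\,dy.$$

**Lemma A.3 (Transfer of patterns).** Under Assumption 4.2, every pattern satisfies
$$\liminf_nM_n^w(\alpha)\ge\bar Q\big\{F_x[e,\infty)<\alpha\big\}.\tag{7}$$
If $w=\mathbf 1_{[0,1)}$ and each $Q_x$ is supported on $\{-1,0,1\}$, then
$$\liminf_nM_n^{\rm sh}(\alpha)\ge\bar Q\big\{e=\pm1,\ F_x\{e\}<\alpha<F_x\{-e\}\big\}.\tag{8}$$

*Proof.* Fix $\eta>0$ and apply Lemma A.2 with $A=\mathbb R^d$. For $s\in A_j$, put $x(s)=s/\rho_j(k/n)$ and $P_s=Q_{x(s)}$. Elsewhere let the residual be $0$.

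A bounded periodic function converges weak-$*$ to its mean when its period is scaled to zero. So for every Borel set $D$ that is periodic in $x$,
$$\mathbb P\Big(s\in\bigcup_jA_j,\ (x(s),e)\in D\Big)\to\mu\Big(\bigcup_jA_j\Big)\bar Q(D)\ge(1-\eta)\bar Q(D).\tag{9}$$
For $s\in A_j$ and $\rho_j=\rho_j(k/n)$, we have $\int K_{\rho_j}(s'-s)Q_{s'/\rho_j}\,ds'=F_{x(s)}$. By Lemmas A.1 and A.2, the ratio in (4) is therefore within $2\eta$ of $F_{x(s)}(I)$ whenever $s\in\bigcup_jA_j$, except on an event of probability $o(1)$.

For (7), take $D=\{F_x[e,\infty)\le\alpha-3\eta\}$. Off the exceptional event, $(x(s),e)\in D$ forces $\hat p(e)\le\alpha$, which is a miss. Apply (9) and let $\eta\to0$.

For (8), let $D$ be the event in (8) with a margin of $3\eta$ in both inequalities. Suppose $(x(s),e)\in D$ and $e=1$. For large $k$, off the exceptional event, at most $m-2$ neighboring residuals equal $1$ and at least $m$ equal $-1$. Every candidate interval then has left endpoint $-1$, and the candidate $j=1$ has right endpoint $e_{(k+2-m)}\le0$. Hence every shortest candidate excludes $1$. The case $e=-1$ is symmetric. Apply (9) and let $\eta\to0$. ∎

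**Proof of Theorem 4.7.** The upper bounds are in Theorem 4.6. Fix $\eta\in(0,1/2)$. By (3), there are $L$, $\gamma\in(0,1/4)$ and a finite set $Z\subset[2,L-2]^d$ with mutual distances at least $1+4\gamma$ such that
$$v_d\,\#Z/L^d\ge\kappa_d-\eta.\tag{10}$$
To obtain $Z$, dilate a near-optimal $1$-separated set in a large cube slightly and add a margin. All sets and functions below are extended $L$-periodically. Take $\alpha$ so small that $\delta=((1-\eta)\alpha)^{1/d}<\gamma/2$, and put $S_+=Z+B(0,\delta)$.

*Equal weights.* Let the residual be $1$ on $S_+$ and $0$ elsewhere. For $x\in S_+$, the ball $B(x,1)$ contains one component of $S_+$ and meets no other. Thus $F_x\{1\}=\delta^d<\alpha$. By (7) and (10),
$$\liminf_nM_n^{\rm eq}(\alpha)\ge\#Z\,v_d\delta^d/L^d\ge(\kappa_d-\eta)(1-\eta)\alpha.$$

*Shortest interval.* We add a cold spot beside each hot spot, together with a faint background that makes the rule drop the wrong tail at each. Fix $b\in\mathbb R^d$ with $|b|=\gamma$, and put $S_-=S_++b$. The sets $S_+$ and $S_-$ are disjoint.

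Consider the $2\,\#Z$ translates $K(\cdot-y)$, for $y\in Z\cup(Z+b)$ in one period. They are supported in $[0,L]^d$. They are also linearly independent. Indeed, $\hat K\ne0$ near the origin, so a linear relation would make a combination of distinct characters vanish on an open set, and hence everywhere by analyticity.

Their Gram matrix is therefore invertible, and their span contains a bounded function $\phi$ with
$$K*\phi=-1\ \text{ on }Z,\qquad K*\phi=+1\ \text{ on }Z+b.$$
Choose $\epsilon>0$ with $\epsilon\|\phi\|_\infty\le1$. Neither $\phi$ nor $\epsilon$ depends on $\alpha$.

Let the residual be $\pm1$ on $S_\pm$. Elsewhere put $Q_x\{\pm1\}=\alpha\eta(1\pm\epsilon\phi(x))$, with the remaining mass at $0$. Suppose $x\in B(y,\delta)$ with $y\in Z\cup(Z+b)$. Because $\gamma+2\delta<2\gamma$, the ball $B(x,1)$ contains one component of each of $S_+$ and $S_-$ and meets no others. Since $K*\phi$ is continuous, as $\alpha\to0$,
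$$F_x\{\pm1\}=\delta^d+\alpha\eta\big(1\pm\epsilon(K*\phi)(x)+O(\delta^d)\big)=\alpha\big(1\pm\eta\epsilon(K*\phi)(y)+o(1)\big),$$
uniformly in such $x$. For small $\alpha$, this gives $F_x\{1\}<\alpha<F_x\{-1\}$ on $S_+$ and the reverse inequalities on $S_-$. By (8) and (10),
$$\liminf_nM_n^{\rm sh}(\alpha)\ge2(\kappa_d-\eta)(1-\eta)\alpha.$$
In both cases, divide by $\alpha$, let $\alpha\to0$, and then let $\eta\to0$. ∎

**Proof of Theorem 4.8.**

*Step 1: Ramps.* Let $h(x_1)=1+\epsilon\cos(\tau x_1)$, with $0\le\epsilon<1$ and $\tau>0$. Let $\phi$ be continuous and $2\pi/\tau$-periodic, with $\|\phi\|_\infty<1$. Define
$$\Psi(\phi)(x_1)=\int K(y-x)\,h(y_1)\,\mathbf 1\{y_d+\phi(y_1)\ge x_d+\phi(x_1)\}\,dy.$$
Suppose that $\Psi(\phi)$ is a constant $c>0$. Take $0<\theta<\min(\alpha/c,\,1/(1+\epsilon))$. Let the residual at $x$ be $(x_d\bmod L)+\phi(x_1)$ with probability $\theta h(x_1)$, and $-1$ otherwise.

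When the first value occurs and $x_d\bmod L\in[1,L-1]$, we have $F_x[e,\infty)=\theta c<\alpha$. If $d\ge2$ or $\epsilon=0$, this event has $\bar Q$-probability $\theta(1-2/L)$. Applying (7) and letting $L$ and $\theta$ increase gives
$$\liminf_nM_n^w(\alpha)\ge\min\Big(\frac\alpha c,\ \frac1{1+\epsilon}\Big).\tag{11}$$

In any dimension, the choice $\epsilon=0$, $\phi=0$ has $c=1/2$. This proves the general lower bound and, with Theorem 4.6, part 1.

For part 2, let $d\ge2$ and suppose that $w$ is not positive definite. Since $K$ is radial, there is $\tau>0$ such that $\xi=(\tau,0,\dots,0)$ has $\hat K(\xi)<0$. We show that for every small $\epsilon>0$, some $\phi$ makes $\Psi(\phi)$ a constant $c<1/2$.

*Step 2: Making $\Psi$ constant.* Put
$$H(u,v)=\int_{\mathbb R^{d-2}}K(u,z,v)\,dz,\qquad G(u,t)=\int_{-t}^\infty H(u,v)\,dv,\qquad J(u)=H(u,0),$$
where $H=K$ if $d=2$. Then
$$\Psi(\phi)(x_1)=\int h(x_1+u)\,G\big(u,\ \phi(x_1+u)-\phi(x_1)\big)\,du,\tag{12}$$
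which is continuous and periodic in $x_1$.

Let $C_0$ be the space of continuous $2\pi/\tau$-periodic functions with mean zero, under the supremum norm. Define $\mathcal D\phi=J*\phi-(\int J)\phi$ on $C_0$. Here $\int J>0$, and convolution with $J\in L^1$ is compact on $C_0$. The Fourier multipliers of $\mathcal D$ are $\int J(u)(\cos(l\tau u)-1)\,du<0$ for integers $l\ne0$. So $\mathcal D$ is injective, and by the Fredholm alternative it has a bounded inverse.

The function $H(u,v)$ is even in $v$ and nonincreasing in $|v|$. Therefore, for $|t|,|t'|\le2\delta$,
$$|G(u,t)-G(u,t')|\le J(u)|t-t'|,$$
$$|G(u,t)-G(u,t')-J(u)(t-t')|\le\big(J(u)-H(u,2\delta)\big)|t-t'|.$$
It follows that on the ball $\|\phi\|_\infty\le\delta$, the map $\Psi-\mathcal D$ is Lipschitz with constant $2\big(\omega(\delta)+\epsilon\int J\big)$, where
$$\omega(\delta)=\int\big(J(u)-H(u,2\delta)\big)\,du=\frac1{c_w}\int_{\mathbb R^{d-1}}\Big(w(|y|)-w\big(\sqrt{|y|^2+4\delta^2}\big)\Big)\,dy.$$
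A monotone function has only countably many discontinuities, so $\omega(\delta)\to0$ as $\delta\to0$.

Let $\Pi$ subtract the mean of a periodic function, and set
$$\mathcal T\phi=-\mathcal D^{-1}\Pi\big(\Psi(\phi)-\mathcal D\phi\big).$$
Fix $\delta<1$ so small that $\mathcal T$ is $\tfrac12$-Lipschitz on the $\delta$-ball of $C_0$ for all small $\epsilon$. Since $\|\Psi(0)-\tfrac12\|_\infty\le\epsilon$, we also have $\|\mathcal T0\|_\infty\le\delta/2$ for small $\epsilon$. Thus $\mathcal T$ maps the ball into itself and has a fixed point $\phi$. At this point $\Pi\Psi(\phi)=0$, so $\Psi(\phi)$ is a constant $c$.

*Step 3: The value of $c$.* Multiply (12) by $h(x_1)$ and average over one period. The left side gives $c$. On the right, symmetrize under $(x_1,u)\mapsto(x_1+u,-u)$ and use the identity $G(u,t)+G(-u,-t)=\int H(u,v)\,dv$. The average of $h(x_1)h(x_1+u)$ is $1+\frac{\epsilon^2}2\cos\tau u$, so
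$$c=\frac12\iint H(u,v)\Big(1+\frac{\epsilon^2}2\cos\tau u\Big)\,du\,dv=\frac12+\frac{\epsilon^2}4\hat K(\xi)<\frac12.$$
Since $\alpha<1/2$, both terms in the minimum in (11) exceed $2\alpha$ for small $\epsilon>0$. ∎

**Proof of Theorem 4.9.** It suffices to treat the interval $[e_{(1)},e_{(k)}]$. For the upper bound, apply Theorem 4.5 with $\alpha=1/(k+1)$ and $A=[0,1]^d$ to the residuals and to their negatives.

For the lower bound, take the periodic set $Z$, the number $\gamma$ and the vector $b$ from the proof of Theorem 4.7. Put $\delta=\gamma/2$ and $r=(k/(nv_d))^{1/d}$. Let the residual at the location $rx$ be
$$\big(\delta-\operatorname{dist}(x,Z)\big)_+-\big(\delta-\operatorname{dist}(x,Z+b)\big)_+.$$
Consider the centers $y\in Z\cup(Z+b)$ with $B(ry,2r)\subset[0,1]^d$. By (10), their number is at least $(2(\kappa_d-\eta)-o(1))\,n/k$.

Suppose $s=rx$ with $t=|x-y|<\delta$ for such a center. All other spots of the same sign are at distance at least $(1+3\gamma)r$ from $s$. Hence $e\notin[e_{(1)},e_{(k)}]$ whenever both of the following hold:

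- $R\le(1+3\gamma)r$;
- no calibration location lies in the closed ball of radius $rt$ around $ry$.

The first condition fails with probability $\mathbb P\big(\mathrm{Bin}(n,(1+3\gamma)^dk/n)\le k\big)$. By the Chernoff bound, this is at most $\exp(-c'k)$ for some $c'>0$ depending only on $\gamma$ and $d$. The second condition holds with probability $(1-v_dr^dt^d)^n$, whose integral over $s\in B(ry,r\delta)$ is
$$\int_0^{\delta^dk/n}(1-v)^n\,dv=\frac{1-o(1)}{n+1}.$$
The balls $B(ry,r\delta)$ are disjoint. Summing over the centers,
$$\mathbb P(\text{miss})\ge\frac{2(\kappa_d-\eta)-o(1)}k-\exp(-c'k).$$
Since $k\to\infty$ and $\eta$ is arbitrary, the result follows. ∎
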